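# The Price of Simulating the Ideal Editor Layer by Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong model editing inserts facts into a network one at a time. For a single linear layer nothing is lost by doing so: SimIE (Guo et al., 2025) recovers the *ideal editor*, the smallest weight change that realizes all edits at once. With several layers, SimIE treats each one separately. We ask how far any such layerwise procedure must be from the ideal editor of the whole network. For $T<d$ edits of bounded distortion in a linear residual network of width $d$ and depth $L$, we determine the optimal ratio of squared weight changes up to constant factors. It is $\Theta(\min\{L,T\})$ for deterministic editors and $\Theta(\min\{L,1+\log\frac{d}{d-T}\})$ for randomized ones. The lower bounds use one edit followed by requests to keep the original predictions, and they extend to smooth nonlinear layers of any width. A one-line random change to the way an edit is spread over layers gives SimIE a constant ratio for up to $d/2$ edits.

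## 1. Introduction

A trained language model contains facts that later need correcting. **Model editing** makes such corrections through small weight changes, usually spread over several layers (Meng et al., 2023). In **lifelong model editing**, the requests arrive in sequence and earlier ones must stay in force.

Guo et al. (2025) proposed a benchmark for this task, the **ideal editor**, and showed that their recursion SimIE simulates it in one layer. For several layers they run independent copies of the recursion. Later recursive editors also have per-layer guarantees (Wang et al., 2026; B. Liu et al., 2026), and B. Liu et al. note that theirs may fail when layers interact.

Depth adds a decision that a single layer does not face. A request fixes an input and an output, but the editor chooses the hidden states between them. Layerwise protection then makes that choice permanent, before the later requests are known. This raises the question:

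*Can an editor that protects each layer separately simulate the ideal editor of the network?*

We answer it for linear residual networks. Our contributions are:

1. We show that under the key-value invariance assumed by SimIE, every deterministic editor loses a factor $\Omega(L)$, already on two edits. Bending the hidden states with one fixed random matrix reduces the loss to a constant for $T\le d/2$ (Section 3).
2. We drop that assumption and find the optimal ratio over all layerwise editors. It is $\Theta(\min\{L,T\})$ without randomness and $\Theta(\min\{L,1+\log\frac d{d-T}\})$ with it (Section 4.1).
3. We extend both lower bounds to nonlinear keys, however over-parameterized the layers are (Section 4.2).

## 2. Preliminaries

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\dagger$ is the Moore–Penrose inverse. $C$ denotes absolute constants and $C_\kappa$ constants depending only on $\kappa$.

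**The ideal editor of one layer.** Given independent keys $K=[k_1|\cdots|k_T]$ and value changes $B=[b_1|\cdots|b_T]$, the ideal editor is $BK^\dagger$, the minimum-norm solution of $SK=B$. With these pairs fixed, SimIE starts from $S_0=0$, $P_0=\lambda I$ and computes
$$P_t=P_{t-1}+k_tk_t^\top,\qquad S_t=S_{t-1}+(b_t-S_{t-1}k_t)k_t^\top P_t^{-1}.\tag{1}$$
Its output tends to $BK^\dagger$ as $\lambda\to0$ (Guo et al., 2025, Theorem 3.6). We work in this limit throughout.

**Linear residual networks.** The network maps $x\in\mathbb R^d$ to $f(x)=h^{(L)}$, where
$$h^{(0)}=x,\qquad h^{(l)}=h^{(l-1)}+S^{(l)}h^{(l-1)}.$$
Initially every $S^{(l)}$ is zero. Orthogonal initial layers reduce to this case by a change of coordinates. The **cost** of an edited network is $\sum_l\|S^{(l)}\|_F^2$.

**Edit streams.** A stream consists of $T<d$ requests $f(x_t)=y_t$, collected in $X,Y\in\mathbb R^{d\times T}$. The inputs are linearly independent, and the stream has **distortion** at most $\kappa$:
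$$\kappa^{-1}\|Xv\|\le\|Yv\|\le\kappa\|Xv\|\quad\text{for all }v.$$
The inputs may be arbitrarily ill-conditioned. The editor knows $d,L,T$ and $\kappa$.

## 3. Simulating the Ideal Editor across Layers

Section 3.1 defines the benchmark and the competing editors. Section 3.2 reduces editing to a choice of hidden states, and Section 3.3 proposes such a choice. Proofs are in Appendix B.

### 3.1. The ideal editor of a network

**Definition 3.1 (Network ideal editor).** The network ideal editor minimizes the cost subject to $f(x_t)=y_t$ for all $t$. Its cost is denoted $\mathrm{OPT}$.

For $L=1$ this is the ideal editor of Section 2.

**Definition 3.2 (Layerwise editor).** A layerwise editor receives the requests in order. At step $t$ it makes $f(x_t)=y_t$ without changing any hidden state of $x_1,\dots,x_{t-1}$. Its **ratio** is the least $\rho$ such that $\mathbb E[\mathrm{cost}]\le\rho\,\mathrm{OPT}$ on every stream. The stream is fixed before the editor's random seed is drawn.

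Memory and computation are unrestricted. As $\lambda\to0$, the update in (1) annihilates all earlier keys. So SimIE is layerwise whenever its keys are the actual hidden states, remain independent, and lead to the requested outputs. The assumption behind SimIE reads as follows in this setting.

**Assumption 3.3 (Key-value invariance).** The hidden states assigned to $(x_t,y_t)$ depend only on that request and the seed.

### 3.2. Routes

A **route** from $X$ to $Y$ is a sequence $X=H_0,H_1,\dots,H_m=Y$ of $d\times T$ matrices of rank $T$. Its **energy** is
$$E=\sum_{l=1}^m\|(H_l-H_{l-1})H_{l-1}^\dagger\|_F^2.$$
A rule for choosing routes is **causal** if column $t$ of each $H_l$ depends only on the first $t$ requests and the seed.

**Lemma 3.4.** *The hidden states of a layerwise editor form a causal route with $L$ steps, and its cost is at least $E$. Conversely, SimIE realizes any such route at cost exactly $E$.*

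Thus SimIE is optimal once the route is chosen, and only the route remains to be optimized.

### 3.3. The proposed bent route

Spreading the residual evenly, as MEMIT does (Meng et al., 2023), sends $x_t$ to $y_t$ along a straight line. Two requests that exchange their inputs then meet halfway. No other deterministic invariant rule avoids a loss of order $L$.

**Proposition 3.5.** *For $T\ge2$, every deterministic layerwise editor satisfying Assumption 3.3 has ratio at least $L/(2\pi^2)$, even for $\kappa=1$.*

We therefore bend the line at random. Let $\Gamma$ be a skew-symmetric $d\times d$ matrix with independent $N(0,\eta^2/d)$ entries above the diagonal, where $\eta=1/24$, conditioned on $\|\Gamma\|\le1/4$.

> **Algorithm 1: SimIE on bent routes**
>
> Draw $\Gamma$ once. For each request $(x_t,y_t)$:
>
> 1. For $l=0,\dots,L$, with $s=l/L$, set $h_t^{(l)}=x_t+\big(sI+s(1-s)\Gamma\big)(y_t-x_t)$.
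> 2. In each layer $l$, apply (1) with $k_t=h_t^{(l-1)}$ and $b_t=h_t^{(l)}-h_t^{(l-1)}$.

**Theorem 3.6.** *For $T\le d-3$, Algorithm 1 is almost surely a layerwise editor. It satisfies Assumption 3.3, and its ratio is at most $C_\kappa\,d/(d-T-2)$.*

For $T\le d/2$ and $d\ge6$, this bound is independent of the depth, the number of edits and the conditioning of the inputs.

**Cost analysis.** Bending adds one stored $d\times d$ matrix and one matrix–vector product per request.

## 4. Beyond Assumptions

We first allow the route to depend on the history, and then allow nonlinear keys. Proofs are in Appendix C.

### 4.1. Optimal ratios without Assumption 3.3

Let $\rho_{\rm det}$ and $\rho_{\rm rand}$ be the infimal ratios of deterministic and randomized layerwise editors. Put
$$\Lambda=1+\log\frac d{d-T},\qquad A=1+\log\kappa.$$

**Theorem 4.1 (Main theorem).** *Let $1\le T<d$, $L\ge1$ and $\kappa\ge1$.*

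1. *We have $\rho_{\rm det}\ge\min\{L,T\}/(8\pi^2)$ and $\rho_{\rm rand}\ge\min\{L,\Lambda\}/(32\pi^2)$.*
2. *Editing only the last layer has ratio at most $2(1+\kappa^2)L$.*
3. *If $L\ge4A^2$, then $\rho_{\rm det}\le C(T+\log A)$ and $\rho_{\rm rand}\le C(\Lambda+\log A)$.*

*Consequently, for each fixed $\kappa$,*
$$\rho_{\rm det}=\Theta(\min\{L,T\}),\qquad\rho_{\rm rand}=\Theta(\min\{L,\Lambda\}).$$

Once $T\ge L$, no deterministic layerwise editor has a better worst-case order than one that uses a single layer. Randomization keeps the loss logarithmic up to $T=d-1$. In a deep network, large distortion adds only $O(\log\log\kappa)$ to the ratio.

The lower bounds come from orientation. A **flip stream** has orthonormal inputs, $y_1=-x_1$, and $y_t=x_t$ for $t\ge2$. Every request after the first is therefore a prediction of the unedited model. A network with small weight changes has positive determinant, so to reverse $x_1$ it must also reverse a second direction. The next request asks for that direction back, and the editor has to move the reversal elsewhere at a fresh cost. The ideal editor pays once, by using a direction that is never requested. A randomized editor can hide the reversal among the unused dimensions.

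### 4.2. Lower bounds without linear keys

Now let $h^{(l)}=h^{(l-1)}+S^{(l)}\phi_l(h^{(l-1)})$, where $\phi_l:\mathbb R^d\to\mathbb R^{d_1}$ is $\beta$-Lipschitz and has a Lipschitz Jacobian $J_l$. Suppose that at some point $c$ there are matrices $\Psi_l$ with
$$\Psi_l\phi_l(c)=0,\qquad\Psi_lJ_l(c)=I,\qquad\|\Psi_l\|\le\gamma.$$
They exist for some $\gamma$ whenever each $[\phi_l(c)\,|\,J_l(c)]$ has full column rank. They also exist at $c=0$ for $\phi_l(h)=\mathrm{GELU}(U_lh)$ with $U_l$ injective. An editor that fails a request is charged infinite cost.

**Theorem 4.2.** *Let $T<d$. For every deterministic layerwise editor of this network, every ball around $c$ contains a stream of $T+1$ requests with*
$$\mathrm{cost}\ge\frac{\min\{L,T\}}{C(\beta\gamma)^2}\,\mathrm{OPT}.$$
*For randomized editors the same holds in expectation, with $\min\{L,\Lambda\}$ in the numerator.*

The bound does not involve $d_1$, and it applies to arbitrarily small edits of nearby inputs.

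## 5. Conclusion

The ideal editor of one layer can be simulated exactly. That of a deep network cannot be simulated layer by layer, and the unavoidable loss depends sharply on whether the editor is randomized. Once the hidden states are chosen well, the SimIE recursion itself attains the optimal order.

## A. Additional discussions

### A.1. Related work

**Lifelong editing.** Guo et al. (2025), Wang et al. (2026) and B. Liu et al. (2026) recover batch least-squares solutions for given keys and values. Our benchmark also optimizes over the intermediate keys and values. Layerwise projection prevents forgetting in continual learning (Zeng et al., 2019; Peng et al., 2023), and our lower bounds apply to its exact form.

**Multi-layer editing.** Li et al. (2025) give upper bounds on the error caused by residual spreading. W. Liu et al. (2026) relate its success to inter-layer Jacobians, and Chen et al. (2026) optimize the edited weights end to end. We know of no earlier competitive bound against the network optimum.

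**Borrowed ideas.** Hardt and Ma (2017) factor a matrix of positive determinant into near-identity layers offline. Bartlett et al. (2018) show that negative eigenvalues obstruct gradient descent in such networks. Our adversaries follow the pattern of the paging lower bounds (Sleator and Tarjan, 1985; Fiat et al., 1991). The bent route and the interpolation of Gram matrices were suggested by the motion through extra dimensions of Alexander (1985) and Bezdek and Connelly (2002). Identity (5) is a form of the factorizations of Neretin (2002) and Bourgade et al. (2008). Lemma B.2 uses the column-distance method of smoothed analysis (Sankar et al., 2006).

### A.2. Limitations

The results are worst-case orders, and we report no experiments. The constants are too weak to imply a gap at the five or so layers commonly edited. The upper bounds concern linear networks. The lower bounds concern exact protection, so they do not cover a fixed $\lambda>0$ or editors that revise old hidden states. We do not know whether the $\log\log\kappa$ term is necessary.

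## B. Further details on Section 3

### B.1. Proof of Lemma 3.4

Let $H_l$ collect the hidden states at layer $l$. Column $t$ is fixed at step $t$, and $H_l$ has rank $T$ because the later layers map it to $Y$. The final weights satisfy $S^{(l)}H_{l-1}=H_l-H_{l-1}$, whose minimum-norm solution is $(H_l-H_{l-1})H_{l-1}^\dagger$. Conversely, SimIE computes this solution for every prefix of the stream. ∎

### B.2. Three tools

**Normalization.** Right multiplication by an invertible matrix changes neither $E$ nor $\mathrm{OPT}$. Gram–Schmidt on $X$ uses an upper triangular factor that is computed online, so it also preserves causality. In all upper bounds we therefore assume $X^\top X=I$. The singular values of $Y$ then lie in $[1/\kappa,\kappa]$.

**Lemma B.1.** *We have $\|(Y-X)(I+Y^\top Y)^{-1/2}\|_F^2\le2L\,\mathrm{OPT}$. In particular,*
$$\|Y-X\|_F^2\le2(1+\kappa^2)L\,\mathrm{OPT}.$$

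*Proof.* Take optimal weights, and let $\Pi_l$ be the orthogonal projection onto the column space of $\binom X{H_l}$. The matrix $I+(0\oplus S^{(l)})$ maps the range of $\Pi_{l-1}$ onto that of $\Pi_l$. Hence $\|(I-\Pi_l)\Pi_{l-1}\|_F\le\|S^{(l)}\|_F$.

Projections of equal rank satisfy $\|\Pi-\Pi'\|_F=\sqrt2\|(I-\Pi)\Pi'\|_F$. The triangle inequality gives
$$\|(I-\Pi_0)\Pi_L\|_F\le\sum_l\|S^{(l)}\|_F\le\sqrt{L\,\mathrm{OPT}}.$$
The contraction $[-I\;\;I]/\sqrt2$ vanishes on the range of $\Pi_0$. Apply it to $\binom XY(I+Y^\top Y)^{-1/2}$, an orthonormal basis of the range of $\Pi_L$. ∎

**Lemma B.2.** *Let $M$ and $D=[\delta_1u_1|\cdots|\delta_Tu_T]$ be deterministic, with the $u_j$ orthonormal. Let $r_j$ be the distance from column $j$ of $M+\Gamma D$ to the span of the other columns. If $\delta_j>0$ and $g\ge0$ is nonincreasing, then*
$$\mathbb E\,g(r_j^2/\delta_j^2)\le2\,\mathbb E\,g(\eta^2\chi^2_{d-T}/d).$$

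*Proof.* Before conditioning, $\Gamma=\eta(G-G^\top)/\sqrt{2d}$ with $G$ standard Gaussian. Since $\mathbb E\|G\|\le2\sqrt d$, we have $\mathbb E\|\Gamma\|\le1/8$. The conditioning event thus has probability at least $1/2$, and we remove it at the cost of a factor 2.

Put $\Pi=I-u_ju_j^\top$. By orthogonal invariance, $\Gamma u_j\sim N(0,\eta^2\Pi/d)$ is independent of $\Pi\Gamma\Pi$. Apply $\Pi$ to all columns, which cannot increase $r_j$. The other columns now depend only on $\Pi\Gamma\Pi$, and their span has codimension at least $d-T$ in $u_j^\perp$. The claim follows because a noncentral chi-square variable stochastically dominates the central one. ∎

### B.3. Proof of Proposition 3.5

On a flip stream, choose a unit vector $z$ orthogonal to all inputs. Let $\Theta$ be the rotation by $\pi/L$ in the plane of $x_1$ and $z$. Using $\Theta$ in every layer meets all requests, so
$$\mathrm{OPT}\le8L\sin^2\frac\pi{2L}\le\frac{2\pi^2}L.\tag{2}$$

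We may assume that the editor has finite ratio. It then assigns constant hidden states to each request $(w,w)$, since a stream of such requests has $\mathrm{OPT}=0$.

Let $h^{(l)}$ be the states assigned to $(x_1,-x_1)$. Choose $l$ with $x_1^\top h^{(l-1)}>0\ge x_1^\top h^{(l)}$, and put $b=h^{(l)}-h^{(l-1)}\ne0$. Some $w=h^{(l-1)}+\tau b$ with $\tau\in(0,1]$ is orthogonal to $x_1$. Take a flip stream with $w\in\operatorname{span}(x_2)$. Then $S^{(l)}w=0$ and $S^{(l)}h^{(l-1)}=b$, so $S^{(l)}b=-b/\tau$. The cost is at least 1, and (2) finishes the proof. ∎

### B.4. Proof of Theorem 3.6

Write $D=Y-X$, $\Phi_s=sI+s(1-s)\Gamma$ and $H(s)=X+\Phi_sD$. The rule is linear in the requests, so we may assume that $X^\top X=I$ and that $D$ has the form in Lemma B.2. We have $\|\Phi_s\|\le1$, and $s\mapsto\Phi_s$ is $\frac54$-Lipschitz. Therefore
$$E\le\frac2{L^2}\sum_{l<L}\|DH(l/L)^\dagger\|_F^2.$$
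By Lemma B.1, it suffices to show that each $H=H(s)$ has rank $T$ almost surely and
$$\mathbb E\|DH^\dagger\|_F^2\le C_\kappa\frac d{d-T-2}\|D\|_F^2.\tag{3}$$

Put $s_0=1/(3\kappa(1+\kappa))$. If $\min\{s,1-s\}\le s_0$, then $H$ is within $1/(2\kappa)$ of $X$ or $Y$. So $H$ has rank $T$ and $\|H^\dagger\|\le2\kappa$, which gives (3).

Otherwise $s(1-s)\ge s_0/2$. Write $D=D_1+D_2$, where $D_1$ keeps the columns with $\delta_j\le1/2$. The corresponding columns of $H$ are independent. There are at most $4\|D\|_F^2$ other columns. For each of them, Lemma B.2 applied to $X+sD$ and $s(1-s)D$ gives
$$\mathbb E\,\frac{\delta_j^2}{r_j^2}\le\frac{8d}{s_0^2\eta^2(d-T-2)}.$$
In particular $H$ has rank $T$ almost surely. Row $j$ of $H^\dagger$ has norm $1/r_j$, so $\mathbb E\|D_2H^\dagger\|_F^2$ is bounded as in (3).

Finally, $I=X^\top H-X^\top\Phi_sD$. Multiplying by $D_1$ on the left and $H^\dagger$ on the right gives
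$$\|D_1H^\dagger\|_F\le\|D\|_F+\tfrac12\|DH^\dagger\|_F.$$
Hence $\|DH^\dagger\|_F\le2\|D\|_F+2\|D_2H^\dagger\|_F$, which proves (3). ∎

## C. Proofs of theorems in Section 4

### C.1. Lower bounds in Theorem 4.1

Part 1 follows from Lemma 3.4, inequality (2) and the next lemma.

**Lemma C.1.** *For every deterministic causal rule with $L$ steps, some flip stream has*
$$\min\{E,1\}\ge\frac{\min\{L,T\}}{4L}.$$
*For every randomized one, some flip stream has $\mathbb E\min\{E,1\}\ge\min\{L,\Lambda\}/(16L)$.*

*Proof.* Let $E_t$ be the energy of the first $t$ columns, with $E_0=0$. Fix $t$. Let $V_l$ be the span of the first $t-1$ columns of $H_l$, and let $\Pi_l$ project onto $V_l^\perp$. On a flip stream $V_L=V_0$, so
$$O_t=\Pi_L\cdots\Pi_1|_{V_0^\perp}$$
is a contraction of $V_0^\perp$. It is determined before request $t$ arrives.

Let $\bar S^{(l)}$ be the minimum-norm weights for the first $t-1$ columns, and put $F_l=I+\bar S^{(l)}$. This matrix maps $V_{l-1}$ onto $V_l$ and fixes $V_{l-1}^\perp$ pointwise. Hence $\Pi_lF_l=\Pi_l\Pi_{l-1}$.

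*The energy of one request.* Let $h_l$ be column $t$ of $H_l$. Put
$$q_l=\Pi_lh_l\ne0,\qquad e_l=h_l-F_lh_{l-1},\qquad\alpha_l=\|e_l\|/\|q_{l-1}\|.$$
The new minimum-norm weights are $\bar S^{(l)}+e_lq_{l-1}^\top/\|q_{l-1}\|^2$. The two terms are orthogonal, so $E_t-E_{t-1}=\sum_l\alpha_l^2$.

We have $q_0=x_t$, $q_L=y_t$ and $q_l=\Pi_l(q_{l-1}+e_l)$. Thus $\|q_l\|\le\prod_{k\le l}(1+\alpha_k)$, and
$$\|y_t-O_tx_t\|\le\sum_l\|e_l\|\le\prod_l(1+\alpha_l)-1\le e^{\sum_l\alpha_l}-1.$$
Since $\log(1+u)\ge u/2$ on $[0,2]$, Cauchy–Schwarz gives
$$E_t-E_{t-1}\ge\frac{\|y_t-O_tx_t\|^2}{4L}.\tag{4}$$
For $t=1$ we have $O_1=I$, and the right side equals $1/L$.

*Orientation.* Suppose $t\ge2$ and $E_{t-1}<1$. Then every $\|\bar S^{(l)}\|<1$, so $F=F_L\cdots F_1$ has positive determinant. It preserves $V_0$ and has determinant $-1$ there. Its compression to $V_0^\perp$ is $O_t$, because $\Pi_LF=\Pi_L\cdots\Pi_0$. So $\det O_t<0$, and $O_t$ has a negative eigenvalue.

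*Deterministic rules.* While $E_{t-1}<1$, let $x_t$ be a unit eigenvector for that eigenvalue. By (4), each such request adds at least $1/(4L)$. Once the energy reaches 1, continue the flip stream arbitrarily.

*Randomized rules.* For $t\ge2$, draw $x_t$ uniformly from the unit sphere of $V_0^\perp$, independently of the seed. Put
$$\xi_t=\mathbf 1[E_{t-1}<1]\,\frac{\|y_t-O_tx_t\|^2}{4L}\le1.$$
By (4), $\sum_t\xi_t\le E$. Also $\sum_t\xi_t\le2$, since the terms before the last nonzero one sum to less than 1. So $\sum_t\xi_t\le2\min\{E,1\}$.

If $\Pr[E\ge1]\ge1/2$, then $\mathbb E\min\{E,1\}\ge1/2$, which is enough. Otherwise $\Pr[E_{t-1}<1]\ge1/2$ for all $t$. On that event, for $t\ge2$, the conditional mean of $\|x_t-O_tx_t\|^2$ is
$$\frac{\|I-O_t\|_F^2}{d-t+1}\ge\frac1{d-t+1}.$$
Therefore
$$\mathbb E\sum_t\xi_t\ge\frac1L+\frac1{8L}\log\frac d{d-T+1}\ge\frac\Lambda{8L}.$$
In either case, some fixed stream attains at least the average. ∎

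### C.2. Upper bounds in Theorem 4.1

Editing only the last layer costs $\|Y-X\|_F^2$, so part 2 follows from Lemma B.1.

For part 3, let $L\ge4A^2$ and $m=\lfloor L/4\rfloor\ge L/8$. Write the singular values of $Y$ as $e^{a_i}$, and let $Z$ be the Gram–Schmidt frame of $Y$. We rotate $X$ to $Z$ and then stretch $Z$ to $Y$.

We use the following fact twice. Suppose $G(\tau)\succ0$ has fixed eigenvectors and eigenvalues $g_i(\tau)$. Let $G=R^\top R$ be its Cholesky factorization, with $R$ upper triangular. Then $N=\dot RR^{-1}$ is upper triangular, and $N+N^\top=R^{-\top}\dot GR^{-1}$ is similar to $G^{-1}\dot G$. Hence
$$\|N\|_F^2\le\tfrac12\sum_i(\dot g_i/g_i)^2.\tag{$*$}$$

**Lemma C.2 (Size of the two moves).** *We have $\|a\|^2+\|Z-X\|_F^2\le CL\,\mathrm{OPT}$.*

*Proof.* In each optimal $S^{(l)}$, set the singular values above $1/2$ to zero. This removes $n\le4\,\mathrm{OPT}$ singular values in total. The new output $Y'$ satisfies $\operatorname{rank}(Y-Y')\le n$. Write its singular values as $e^{a'_i}$.

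The quantity $\|\log(P^{-1/2}P'P^{-1/2})\|_F$ is a metric on positive definite matrices (Bhatia, 2007, Chapter 6). Suppose $\|S\|\le1/2$ and $H$ has polar factor $Q$. The distance between the Gram matrices of $H$ and $(I+S)H$ is $2\|\log\sigma((I+S)Q)\|$, where $\sigma$ lists the singular values. By Mirsky's inequality this is at most $4\|S\|_F$. Summing over layers gives $\|a'\|\le2\sqrt{L\,\mathrm{OPT}}$.

In decreasing order, Weyl's inequalities give $a_{i+n}\le a'_i$ and $a'_{i+n}\le a_i$. Treating positive and negative parts separately,
$$\|a\|^2\le\|a'\|^2+2n\log^2\kappa\le6L\,\mathrm{OPT}.$$

Let $Y=Y_0\Sigma$ be the polar decomposition, and let $v_i$ be orthonormal eigenvectors of $\Sigma$. If $|a_i|>1$, then $\|(Y_0-X)v_i\|\le2\le2|a_i|$. Otherwise
$$\|(Y_0-X)v_i\|\le3\|(Y-X)(I+\Sigma^2)^{-1/2}v_i\|+2|a_i|.$$
By Lemma B.1, $\|Y_0-X\|_F^2\le CL\,\mathrm{OPT}$.

Finally take the QR factorization $\Sigma^\tau=Q(\tau)R(\tau)$. Then $Q(0)=I$, $Z=Y_0Q(1)$ and $\dot Q=(\log\Sigma)Q-QN$. By $(*)$, $\|Z-Y_0\|_F\le(1+\sqrt2)\|a\|$. ∎

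**Lemma C.3 (Stretching).** *There is a deterministic causal route from $Z$ to $Y$ with $m$ steps and energy at most $C(1+\log A)\|a\|^2/m$.*

*Proof.* For $u\in\mathbb R$ let $G=(I+e^uY^\top Y)/(1+e^u)$, with Cholesky factor $R$. As $u$ runs from $-\infty$ to $\infty$, $ZR$ runs from $Z$ to $Y$. The path is causal, because leading blocks of $R$ depend only on leading blocks of $G$.

Define $w(u)=1/(1+|u|)$ for $|u|\le2A$, and $w(u)=e^{2A-|u|}/(1+2A)$ otherwise. Its integral $\omega$ is at most $C(1+\log A)$. Parametrize the path by $\tau=\omega^{-1}\int_{-\infty}^uw$, and sample it at $\tau=l/m$.

With $\varsigma$ the logistic function, $\partial_u\log g_i=\varsigma(u+2a_i)-\varsigma(u)$. Since $0\le\varsigma\le1$ and $\varsigma'(v)\le e^{-|v|}$,
$$|\partial_u\log g_i|\le\min\{1,2|a_i|\}\,\min\{1,e^{2|a_i|-|u|}\}.$$
The function $\log(1/w)$ is increasing and 1-Lipschitz in $|u|$. Dividing the last bound by $w$ therefore gives at most $\min\{1,2|a_i|\}(1+2|a_i|)\le4|a_i|$. So $|\dot g_i/g_i|\le4\omega|a_i|$.

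Each $g_i$ is monotone, so $\int_0^1|\dot g_i/g_i|\,d\tau=2|a_i|$. By $(*)$, $\int_0^1\|N\|_F^2\,d\tau\le4\omega\|a\|^2$.

Consider a step from $\tau_0$ to $\tau_1$. Within it,
$$\|R(\tau)R(\tau_0)^{-1}\|^2=\max_i\frac{g_i(\tau)}{g_i(\tau_0)}\le e^{4\omega A/m}\le C,$$
because $m\ge A^2/2$. The energy of the step is
$$\Big\|\int_{\tau_0}^{\tau_1}N(\tau)R(\tau)R(\tau_0)^{-1}d\tau\Big\|_F^2\le\frac Cm\int_{\tau_0}^{\tau_1}\|N\|_F^2\,d\tau.$$
Summing over the steps proves the lemma. ∎

**Lemma C.4 (Greedy rotation).** *Let $X,Z$ be any rank-$T$ matrices with $X^\top X=Z^\top Z$, and put $M=(X+Z)/2$. There is a deterministic causal route from $X$ to $Z$ with $m$ steps and*
$$E\le\frac1m\min\Big\{2\pi^2T,\ 8\log\frac{\det X^\top X}{\det M^\top M}\Big\}.$$

*Proof.* The same triangular factor orthonormalizes both matrices, so assume they are orthonormal. We construct $U_t(s)=e^{s\Omega_1}\cdots e^{s\Omega_t}$ with $U_t(1)x_j=z_j$ for $j\le t$, starting from $U_0=I$.

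The vector $U_{t-1}(1)^\top z_t$ is orthogonal to $x_1,\dots,x_{t-1}$. Write it as $\cos\theta_t\,x_t+\sin\theta_t\,w_t$, where $\theta_t\in[0,\pi]$ and $w_t$ is a unit vector orthogonal to $x_1,\dots,x_t$. This is possible since $t<d$. Put $\Omega_t=\theta_t(w_tx_t^\top-x_tw_t^\top)$. As $\Omega_tx_j=0$ for $j<t$, the route $H_l=U_T(l/m)X$ is causal.

*Energy.* The velocity $\Xi_t=U_t^\top\dot U_t$ satisfies
$$\Xi_t=e^{-s\Omega_t}(\Xi_{t-1}+\Omega_t)e^{s\Omega_t}.$$
Let $\Pi_t$ project onto $\{x_1,\dots,x_t\}^\perp$. We have $\Omega_t=\Pi_{t-1}\Omega_t\Pi_{t-1}$ and $\Pi_t\Omega_t\Pi_t=0$. By induction, $\Pi_t\Xi_t\Pi_t=0$. Thus $\Xi_{t-1}$ is orthogonal to $\Omega_t$, and $\|\Xi_T\|_F^2=2\sum_t\theta_t^2$. It follows that $E\le\frac2m\sum_t\theta_t^2$, which gives the first bound.

*Angles.* We claim that
$$\prod_t(1+\cos\theta_t)=\det(I+X^\top Z).\tag{5}$$
If $\theta_1=\pi$, both sides vanish. Otherwise, for $v\perp z_1$,
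$$e^{-\Omega_1}v=v-\frac{x_1^\top v}{1+x_1^\top z_1}(x_1+z_1).$$
So $I+[x_i^\top e^{-\Omega_1}z_j]_{i,j\ge2}$ is the Schur complement of the pivot $1+\cos\theta_1$ in $I+X^\top Z$. The remaining angles are those of the pairs $(x_j,e^{-\Omega_1}z_j)$, and (5) follows by induction.

The symmetric part of $(I+X^\top Z)/2$ is $M^\top M$, which we may assume is positive definite. Adding a skew-symmetric matrix to a positive definite one cannot decrease its determinant. Hence $\prod_t\cos^2(\theta_t/2)\ge\det M^\top M$. The inequality $\theta^2\le-4\log\cos^2(\theta/2)$ gives the second bound. ∎

**Lemma C.5 (Randomized rotation).** *For orthonormal $X,Z$, there is a randomized causal route from $X$ to $Z$ with $3m$ steps and $\mathbb E\,E\le C\Lambda\|Z-X\|_F^2/m$.*

*Proof.* Put $D=Z-X$, $X'=X+\Gamma D$ and $Z'=Z+\Gamma D$. Since $\|\Gamma D\|\le1/2$, the segments from $X$ to $X'$ and from $Z'$ to $Z$ have all singular values at least $1/2$. With $m$ equal steps, each has energy at most $\|D\|_F^2/(4m)$.

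Skew-symmetry gives
$$Z'^\top Z'-X'^\top X'=D^\top(\Gamma+\Gamma^\top)D=0.$$
So we can join $X'$ to $Z'$ by Lemma C.4. Their midpoint is $M'=M+\Gamma D$, where $M=(X+Z)/2$. It remains to bound two log-determinants. Since $\mathbb E\Gamma=0$,
$$\mathbb E\log\det X'^\top X'\le\mathbb E\operatorname{tr}(X'^\top X'-I)\le\|D\|_F^2/16.$$

For the other determinant, multiply on the right by a fixed orthogonal matrix so that $D$ has the form in Lemma B.2. Note that $M^\top M=I-D^\top D/4$. Let $M_1'$ consist of the columns of $M'$ with $\delta_j\le1$. Its singular values are at least $\sqrt3/2-1/4\ge1/2$. Expanding $\Delta=M_1'^\top M_1'-I$ gives
$$\|\Delta\|_F\le\big(\tfrac14+\tfrac12+\tfrac1{16}\big)\|D\|_F,\qquad\mathbb E\operatorname{tr}\Delta\ge-\tfrac14\|D\|_F^2.$$
Since $-\log(1+x)\le-x+2x^2$ for $x\ge-3/4$, we obtain $\mathbb E[-\log\det M_1'^\top M_1']\le3\|D\|_F^2$.

At most $\|D\|_F^2$ columns remain. Appending column $j$ multiplies the Gram determinant by at least $r_j^2$. With $n=d-T$, Lemma B.2 gives
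$$\mathbb E[-\log r_j^2]\le\mathbb E\log\Big(1+\frac{\delta_j^2}{r_j^2}\Big)\le2\log\frac dn+2\,\mathbb E\log\Big(1+\frac n{\eta^2\chi_n^2}\Big).$$
The variable $\chi_n^2/n$ is an average of copies of $\chi_1^2$. By convexity, the last expectation is at most its value at $n=1$, which is finite. Hence $\mathbb E[-\log\det M'^\top M']\le C\Lambda\|D\|_F^2$. ∎

*Proof of part 3.* Put $D=Z-X$ and $M=(X+Z)/2$. If $\|D\|_F\le1$, then
$$-\log\det M^\top M=-\log\det(I-D^\top D/4)\le\|D\|_F^2/3.$$
If $\|D\|_F>1$, use the first bound of Lemma C.4 instead. In both cases greedy rotation has energy at most $2\pi^2T\|D\|_F^2/m$.

Follow this route, or that of Lemma C.5, by the route of Lemma C.3, and leave the remaining layers unedited. By Lemma C.2, the energy is at most $C(T+\log A)\,\mathrm{OPT}$ in the first case and $C(\Lambda+\log A)\,\mathrm{OPT}$ in expectation in the second. Lemma 3.4 turns the routes into editors.

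When $L<4A^2$, part 2 gives ratio at most $C_\kappa$. This completes both $\Theta$ statements. ∎

### C.3. Proof of Theorem 4.2

Given a flip stream, submit $(c,c)$ followed by the requests $(c+\varepsilon x_t,c+\varepsilon y_t)$. The error terms below are uniform over flip streams and seeds as $\varepsilon\to0$.

*The ideal editor.* With $\Theta$ as in (2), take $S^{(l)}=(\Theta-I)\Psi_l$ for $l<L$. These layers fix $c$ and send input $t$ to
$$h_t=c+\varepsilon\Theta^{L-1}x_t+O(\varepsilon^2).$$
The vectors $\Psi_L\phi_L(h_t)/\varepsilon$ are orthonormal up to $O(\varepsilon)$. So a last layer of the form $(\Theta-I+O(\varepsilon))\Psi_L$ meets every request exactly, and $\mathrm{OPT}\le2\pi^2\gamma^2/L+O(\varepsilon)$.

*The layerwise editor.* Let $c_l$ be the hidden states that it assigns to $c$, and let $G_l$ have columns $(h_t^{(l)}-c_l)/\varepsilon$. Define a causal route by copying these columns for as long as the editor succeeds and they stay independent in every layer. After that, choose independent intermediate columns by any fixed rule. Let $E$ be the energy of this route.

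Suppose $\beta^2\,\mathrm{cost}\le1/4$. Then $\beta\|S^{(l)}\|\le1/2$, so the columns of $G_l$ have norm at most $(3/2)^l$. Taylor's theorem gives
$$G_l=\big(I+S^{(l)}J_l(c_{l-1})\big)G_{l-1}+O(\varepsilon).$$
All singular values of $G_l$ are therefore at least $2^{-L}-O(\varepsilon)$. For small $\varepsilon$ the route is $(G_l)$ itself, and $E\le\beta^2\,\mathrm{cost}+O(\varepsilon)$.

In every case, then,
$$\beta^2\,\mathrm{cost}\ge\tfrac14\min\{E,1\}-O(\varepsilon).$$
Take $\varepsilon$ small, apply Lemma C.1, and divide by the bound on $\mathrm{OPT}$. ∎
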